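# Optimal Rounding of Semidefinite Shape Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite program of Huang and Guibas computes cycle-consistent one-to-one maps in a collection of shapes. It rests on the fact that a positive semidefinite matrix whose blocks are permutations describes consistent maps. We ask what survives of this fact when some of the blocks are merely close to permutations.

We give a polynomial-time procedure that rounds any feasible point of the program into cycle-consistent one-to-one maps. If each shape has $m$ samples, then every block within normalized distance $\varepsilon$ of a map is rounded to within expected distance $O(\sqrt{\varepsilon\log m})$ of that map. The bound does not depend on the number of shapes, the model graph or a noise model. It matches the integrality gap for all $m$ and $\varepsilon$, and improving it by more than a constant factor is Unique Games hard. The same rate is optimal for following a single sample through the collection, so matching all samples bijectively costs only a constant factor more. The procedure orders the samples of each shape by the time at which they enter a random assignment problem with decreasing weights.

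## 1 Introduction

Huang and Guibas [HG13] store the maps between $n$ shapes as the blocks of one matrix. They show that one-to-one maps are cycle-consistent exactly when this matrix is positive semidefinite. Allowing doubly stochastic blocks gives a convex program, which returns the ground truth when the input errors are small compared with the connectivity of the model graph. Outside this regime the solution can be fractional. They then round it against a fixed reference shape, with no guarantee on the result.

In this paper we determine how much must be lost in rounding. Suppose the fractional solution disagrees with an $\varepsilon$ fraction of the input correspondences. Algorithms for Unique Games can extract one *track*, meaning one sample from each shape, that violates an $O(\sqrt{\varepsilon\log m})$ fraction of the input maps. One-to-one maps require $m$ tracks that together use every sample exactly once. Independently chosen tracks collide, and choosing them one after another lets each error propagate to later tracks. This costs an extra logarithmic factor, which is essentially unavoidable in the analogous allocation problem for sets.

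We show that for shape maps the extra factor can be removed. The worst-case error after rounding is
$$\Theta\big(\min\{1,\sqrt{\varepsilon\log m}\}\big),$$
with absolute constants. The main step is a statement about Gaussian space. One can assign the labels $1,\dots,m$ bijectively to an unordered set of $m$ Gaussian vectors so that, up to a constant factor, the average label is as stable under noise as a half-space of measure $1/m$.

### 1.1 Related work

Earlier work falls into three categories. The first concerns recovery of planted maps. Besides [HG13], it includes spectral methods [PKS13, Lin22], a relaxation for partially similar objects [CGH14], projected power iterations [HL26] and relaxations over finite groups [CL26]. These guarantees require a well-connected graph or a model for the errors. Our result requires neither, and it controls disagreement along the edges of the graph.

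The second category is Gaussian rounding, which goes back to [GW95]. The closest result is that of Charikar, Makarychev and Makarychev [CMM06], who obtain error $\delta=O(\sqrt{\varepsilon\log m})$ for a single track. This is optimal under the Unique Games Conjecture [KKMO07], a proof of which was recently announced [Ope26]. Our lower bounds are short adaptations of [KKMO07] and of the Khot–Vishnoi instance [KV15].

The third category concerns assigning the elements of a changing $m$-element set to $m$ slots without memory. Letting the slots choose in turn moves $O(\log m)$ elements per change in expectation [BKP\*22], and a nearly logarithmic cost is necessary [Kus23]. Combining this rule with Gaussian rounding gives error $O(\delta\log\min\{m,1/\delta\})$ for $\delta\le1/2$. This is the best bound independent of $n$ that we know how to obtain from earlier ideas. The last phase of our procedure uses the same rule and its analysis.

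We also use known structure of the assignment problem: the complementarity of rows and columns [Sha62], the nesting of optimal assignments (see [BCR02]), and the forests formed by tight dual constraints (see [CSS26]). Mordant [Mor26] uses dual potentials and a shortest-path tree as coordinates, with an exact density, to prove a central limit theorem. We use coordinates of the same kind. Our choice of distributions turns the forest into a weighted random spanning forest, to which Wilson's algorithm [Wil96] applies.

## 2 Problem Statement and Overview

### 2.1 Terminology

**Map.** Each of the shapes $S_1,\dots,S_n$ has $m\ge2$ samples. A map between two shapes is an $m\times m$ binary matrix $P$ with a single 1 in each row. It need not be one-to-one. For a doubly stochastic matrix $A$, put
$$\operatorname{err}(A,P)=\frac{\|A-P\|_1}{2m}=1-\frac{\langle A,P\rangle}{m}.$$

**Cycle-consistency.** A collection of one-to-one maps $\hat X_{ij}$ between all pairs of shapes is cycle-consistent if and only if $\hat X_{ij}=F_iF_j^T$ for some permutation matrices $F_i$. The samples selected by the $s$-th columns of the $F_i$ form the $s$-th track.

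**Relaxation.** The feasible set of [HG13], in its basic setting, is
$$\mathcal X=\{X\in\mathbb R^{nm\times nm}:\ X\succeq0,\ \ X\ge0,\ \ X_{ii}=I,\ \ X_{ij}\mathbf 1=X_{ij}^T\mathbf 1=\mathbf 1\}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count operations on real numbers.

### 2.2 Input and output

The input is a model graph with a map $X^{\rm in}_{ij}$ on each edge. Weights and parallel edges are allowed. Let $\operatorname{err}(X)$ be the weighted average of $\operatorname{err}(X_{ij},X^{\rm in}_{ij})$ over the edges. This is the objective of [HG13], normalized to lie in $[0,1]$. We write SDP for its minimum over $\mathcal X$, and OPT for its minimum over cycle-consistent collections.

The rounding procedure receives only a matrix $X\in\mathcal X$. It returns a cycle-consistent collection $\hat X$.

### 2.3 Paper organization

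Section 3 reduces rounding to the problem of ordering Gaussian vectors stably. Section 4 describes the ordering, and Section 5 states its guarantees. Section 6 proves the lower bounds, and Section 7 concludes. The main technical proof is in Appendix A.

## 3 Rounding and Stable Orderings

**Definition 1.** An *ordering rule* assigns to almost every $G\in\mathbb R^{m\times m}$ an ordering $x_1(G),\dots,x_m(G)$ of its rows. We encode it by the permutation matrix $F(G)$ with ones at $(x_s,s)$, and require $F(QG)=QF(G)$ for every permutation matrix $Q$. Its *noise sensitivity* is
$$\operatorname{NS}_t(F)=\frac1m\sum_{s=1}^m\Pr[x_s(G)\ne x_s(G^t)],\qquad G^t=e^{-t}G+\sqrt{1-e^{-2t}}\,\tilde G,$$
where $G,\tilde G$ have independent standard Gaussian entries. For a randomized rule, we also average over the choice of the rule.

**Rounding strategy.** Given $X\in\mathcal X$, draw an $nm\times m$ matrix with independent $N(0,X)$ columns, and split it into square blocks $G_1,\dots,G_n$. Apply the same rule $F$ to every block and output
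$$\hat X_{ij}=F(G_i)F(G_j)^T.\tag{1}$$

**Connection.** The pair $G_i,G_j$ can have a complicated covariance. The linear constraints of $\mathcal X$ let us replace it by uniform noise.

**Proposition 1.** *For every $i,j$ and every map $P$, with $\varepsilon=\operatorname{err}(X_{ij},P)$,*
$$\mathbb E\operatorname{err}(\hat X_{ij},P)\le7\operatorname{NS}_{3\varepsilon}(F)+2\varepsilon.$$

**Proof:** The map $P$ is injective on the samples $x$ with $X_{ij}(x,P(x))>1/2$, and there are at most $2\varepsilon m$ other samples. Hence some permutation $Q$ differs from $P$ on at most $2\varepsilon m$ samples, and $\operatorname{err}(X_{ij},Q)\le3\varepsilon$. It suffices to show $\mathbb E\operatorname{err}(\hat X_{ij},Q)\le7\operatorname{NS}_{3\varepsilon}(F)$.

Put $G=G_i$ and $G'=QG_j$. Corresponding columns of $G$ and $G'$ have the doubly stochastic cross-covariance $A=X_{ij}Q^T$. The numbers $e_x=1-A_{xx}$ have average at most $3\varepsilon$, and
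$$m\operatorname{err}(\hat X_{ij},Q)=\tfrac12\|F(G)-F(G')\|_{\mathcal F}^2.$$
Expand functions of $G$ in the orthonormal Hermite basis, indexed by $\alpha\in\mathbb N^{m\times m}$. Put $|\alpha|=\sum_{x,s}\alpha_{xs}$ and $\lambda(\alpha)=\sum_{x,s}e_x\alpha_{xs}$. We need the following lemma.

**Lemma 1.** *Every square-integrable $f$ satisfies $\mathbb E(f(G)-f(G'))^2\le8\sum_\alpha\min\{\lambda(\alpha),1\}\hat f(\alpha)^2$.*

*Proof:* Let $E=\operatorname{Diag}(e)$. The off-diagonal entries of $A$ are nonnegative, and they sum to $e_x$ in row $x$ and in column $x$. By Cauchy–Schwarz, $|a^T(I-A)b|\le2\|E^{1/2}a\|\|E^{1/2}b\|$. Thus $I-A=E^{1/2}BE^{1/2}$ with $\|B\|\le2$.

Identify the degree-$d$ part of $f$ isometrically with a symmetric tensor $f_d$, and let $A,E$ act on row indices. Then $\mathbb Ef(G)f(G')=\sum_d\langle f_d,A^{\otimes d}f_d\rangle$. We have $\|A\|\le1$ and
$$I-A^{\otimes d}=\sum_{k=1}^dA^{\otimes(k-1)}\otimes(I-A)\otimes I^{\otimes(d-k)}.$$
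Therefore $\langle f_d,(I-A^{\otimes d})f_d\rangle\le2\sum_k\langle f_d,E_{(k)}f_d\rangle$, where $E_{(k)}$ acts on the $k$-th factor. The operator $\sum_kE_{(k)}$ multiplies the basis element $\alpha$ by $\lambda(\alpha)$. So
$$\mathbb E(f(G)-f(G'))^2\le4\sum_\alpha\lambda(\alpha)\hat f(\alpha)^2.$$
Apply this to the part of $f$ with $\lambda\le1$. Apply the trivial bound $4\|\cdot\|_2^2$ to the rest, and use $(a+b)^2\le2a^2+2b^2$. $\square$

Sum Lemma 1 over the entries of $F$. By equivariance, $\|\hat F(\alpha)\|_{\mathcal F}$ is unchanged when the rows of $\alpha$ are permuted. The average of $\lambda(\alpha)$ over these permutations is at most $3\varepsilon|\alpha|$. Concavity of $\min\{\cdot,1\}$ gives
$$m\,\mathbb E\operatorname{err}(\hat X_{ij},Q)\le4\sum_\alpha\min\{3\varepsilon|\alpha|,1\}\|\hat F(\alpha)\|_{\mathcal F}^2\le7\sum_\alpha(1-e^{-3\varepsilon|\alpha|})\|\hat F(\alpha)\|_{\mathcal F}^2.$$
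The last sum equals $m\operatorname{NS}_{3\varepsilon}(F)$. $\square$

## 4 Ordering via Weighted Assignments

**Levels.** For $m$ above a sufficiently large absolute constant, set
$$L=\lceil2\sqrt{\log\log m}\rceil,\qquad \rho_\ell=me^{-3\ell^2},\qquad \kappa_\ell=\rho_{\ell-1}-\rho_\ell,\qquad w_\ell=e^{-2\ell^2}.\tag{2}$$
Draw independent Poisson variables $n_1,\dots,n_L$ with means $\kappa_1,\dots,\kappa_L$, and let $K=\sum_\ell n_\ell$. The first $n_1$ columns form level 1, the next $n_2$ form level 2, and so on. A column $s$ of level $\ell$ has weight $w(s)=w_\ell$. If $K\ge m$, or if $m$ is below the constant, set $K=0$.

**First phase.** Let $h(g)=-\log(-\log\Phi(g))$, where $\Phi$ is the normal distribution function. The variables $W_{xs}=h(G_{xs})$ have the Gumbel law $\Pr[W\le a]=\exp(-e^{-a})$. Put
$$Y_{xs}=w(s)W_{xs}.$$
For $s\le K$, assign columns $1,\dots,s$ to distinct rows so as to maximize the sum of the selected entries of $Y$. The set of rows in use gains exactly one element when column $s$ is added (Lemma 2). *Define $x_s$ to be this new row.* It need not be the row assigned to column $s$.

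**Second phase.** For $s=K+1,\dots,m$, let $x_s$ be the remaining row with the largest entry $G_{xs}$.

The rule is equivariant. Its first phase is one run of the shortest augmenting path algorithm, so the rule takes $O(m^3)$ operations.

**Remark 1.** The parameters come from the following informal count, which ignores factors $e^{O(\ell)}$. Level $\ell$ has $me^{-3\ell^2}$ columns. For each of them, ties that change the entering row have density $e^{2\ell^2}$. Such a tie involves augmenting paths with about $e^{\ell^2}$ edges of large weight. Independent perturbations of these edges largely cancel, so the tie moves at speed only $e^{\ell^2/2}$. The product $me^{-\ell^2/2}$ is summable over the levels.

## 5 Rounding Analysis

### 5.1 Stability theorem

**Theorem 5.1.** *For all $m\ge2$ and $t\ge0$, the rule of Section 4 satisfies*
$$\operatorname{NS}_t(F)\le C\sqrt{t\log m}.$$

The proof, in Appendix A, has two main steps. We bound the Gaussian area of the surfaces across which $x_s$ changes in terms of a random walk. We then control this walk by effective resistances.

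### 5.2 Derived rounding guarantees

Proposition 1 and Theorem 5.1 give a robust form of the equivalence between semidefiniteness and cycle-consistency.

**Corollary 1.** *For every $X\in\mathcal X$, the collection (1) is cycle-consistent. For all $i,j$ and all maps $P$,*
$$\mathbb E\operatorname{err}(\hat X_{ij},P)\le C\sqrt{\operatorname{err}(X_{ij},P)\log m}.$$

Averaging over the edges and using concavity of the square root gives the approximation guarantee.

**Corollary 2.** *On every model graph and for all input maps, $\mathbb E\operatorname{err}(\hat X)\le C\sqrt{\operatorname{err}(X)\log m}$. In particular,*
$$\mathrm{SDP}\le\mathrm{OPT}\le C\sqrt{\mathrm{SDP}\cdot\log m}.$$

## 6 Matching Lower Bounds

### 6.1 Integrality gap

**Theorem 6.1.** *For every $m\ge2$ and $\varepsilon\in(0,1)$, there is a simple unweighted model graph with one-to-one input maps such that $\mathrm{SDP}\le\varepsilon$ and $\mathrm{OPT}\ge c\min\{1,\sqrt{\varepsilon\log m}\}$.*

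**Proof:** We subdivide the instance of [KV15]. Let $k=\lfloor\log_2m\rfloor$, $M=2^k$ and $p=1/(2k)$. The $M$ characters $\chi$ of $\mathbb F_2^k$ act on the cube $\{\pm1\}^{\mathbb F_2^k}$ by multiplication. Each orbit consists of $M$ orthogonal vectors and is taken as a shape. Give sample $v$ the unit vector $z_v=vv^T/M$. These vectors have nonnegative inner products, are orthonormal within each orbit, and sum to $I$ over each orbit. Their Gram matrix is therefore feasible.

Choose $v$ uniformly, and obtain $v'$ by flipping each sign independently with probability $p$. Join their orbits by an edge carrying the map $\chi v\mapsto\chi v'$, and represent this distribution by a multiset of edges. The block of such an edge, $A(\chi,\chi')=\langle z_{\chi v},z_{\chi'v'}\rangle$, is symmetric. The average error is at most $1-(1-2p)^2\le2/k$.

Replace each edge by a path of $N\ge3$ edges. The samples of the new shapes are indexed by $\chi$, and the maps along the path preserve $\chi$. At position $j$, put $\theta=j\pi/(2N)$ and use the vectors
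$$\cos^2\theta\;z_{\chi v}+\sin^2\theta\;z_{\chi v'}+\sin\theta\cos\theta\;\zeta_\chi.$$
Here the $\zeta_\chi$ have Gram matrix $2(I-A)\succeq0$ and lie in new dimensions reserved for this path. The block between positions $\theta,\theta'$ of one path is
$$\cos^2(\theta-\theta')\,I+\sin^2(\theta-\theta')\,A.$$
Every other block is a convex combination of doubly stochastic matrices. The new Gram matrix is thus feasible, with error at most $(2/k)\sin^2(\pi/2N)\le5/(kN^2)$. Finally, add the same $m-M$ samples to every shape, match them identically, and give them new orthonormal vectors.

In a cycle-consistent collection, each track occupies a fraction $a\le1/M$ of the cube. By hypercontractivity, $v$ and $v'$ both lie in a given set of measure $a$ with probability at most $a^{1/(1-p)}$ [O'D14, Chapter 9]. So they share a track with probability at most $M^{-p}=2^{-1/2}$. When they do not, one of the $N$ correspondences joining them is violated. Hence
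$$\mathrm{OPT}\ge\frac Mm\cdot\frac{1-2^{-1/2}}N\ge\frac1{7N}.$$
Take $N=\max\{3,\lceil\sqrt{5/(k\varepsilon)}\rceil\}$. $\square$

### 6.2 Hardness

**Theorem 6.2.** *Assume the Unique Games Conjecture, and fix $m\ge2$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge c\min\{1,\sqrt{\varepsilon\log m}\}$, whenever the second threshold exceeds the first.*

**Proof:** Let $g,g'$ be standard Gaussians with correlation $1-\varepsilon$, and choose $b\ge0$ with $\Pr[g>b]=1/m$. Consider weighted systems of equations $a_j-a_i=c_{ij}$ over $\mathbb Z_m$. By [KKMO07, MOO10], for every $\eta>0$ the conjecture makes it NP-hard to distinguish value at least $1-\varepsilon+\varepsilon/m-\eta$ from value at most $\Pr[g'>b\mid g>b]+\eta$.

Read each equation as a cyclic shift between two shapes. Then OPT equals one minus the value. Indeed, the translates of a solution form $m$ disjoint tracks, and the error of any collection is the average error of its tracks.

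Write $g'=(1-\varepsilon)g+\sigma z$, where $z$ is an independent standard Gaussian and $\sigma\ge\sqrt\varepsilon$. If $b<g\le b+\sigma$ and $z\le-1$, then $g'\le b$. The normal hazard rate on $[b,\infty)$ is at least $c\sqrt{\log m}$. Hence $\Pr[g'\le b\mid g>b]\ge c\min\{1,\sigma\sqrt{\log m}\}$. Take $\eta$ small. $\square$

## 7 Conclusions and Future Work

We have determined, up to absolute constants, the worst-case loss in passing from the semidefinite relaxation to cycle-consistent one-to-one maps. It has the same order as the loss for a single track.

The constant in our upper bound is large, and we have not evaluated the procedure experimentally. It would be interesting to know whether the sharp constants for one track and for all tracks agree. Another open direction is the generalized setting of [HG13], in which the program also selects the samples.

## A Proof of Theorem 5.1

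Let $f$ be a finitely valued function of $G$ whose level sets have piecewise smooth boundaries. Write $\operatorname{area}(f)$ for the integral of the Gaussian density over the hypersurface across which $f$ changes. Ledoux's inequality [Led94] states that
$$\Pr[G\in A,\ G^t\notin A]\le(2\pi)^{-1/2}\arccos(e^{-t})\operatorname{area}(1_A).$$
Summing over level sets and using $\arccos(e^{-t})\le\sqrt{2t}$, we get
$$\Pr[f(G)\ne f(G^t)]\le2\sqrt t\,\operatorname{area}(f).\tag{3}$$

Sections A.1–A.4 bound the areas that arise in the first phase, assuming that $m$ is large. Shapes play no further role, and $i$ now denotes a level.

### A.1 Assignments and forests

A *system* consists of the $m$ rows and $k<m$ weighted columns, with independent entries $Y_{xs}=w(s)W_{xs}$. Let $r=m-k$, and let $V$ be the optimal assignment value. Superscripts $-x$ and $-s$ indicate deletion of a row and of a column. The *potential* of row $x$ is
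$$u_x=V-V^{-x}\ge0.$$
It is a continuous function of $Y$.

Let $T$ be a rooted spanning forest on the rows, with its $k$ edges labeled bijectively by the columns. Write $R$ for its set of $r$ roots. Edge $s$ joins a child $a_s$ to its parent $b_s$, and $\pi_x$ denotes the path from $x$ to its root. Define
$$u_x^T=\sum_{s\in\pi_x}(Y_{a_ss}-Y_{b_ss}),\qquad p_s=Y_{b_ss}-u^T_{b_s},\qquad \sigma_{zs}=p_s+u_z^T-Y_{zs}.\tag{4}$$
Then $u^T$ vanishes on $R$, and $\sigma_{zs}=0$ for $z\in\{a_s,b_s\}$. The remaining $mk$ quantities are linear coordinates for $Y$. The change of coordinates has Jacobian $\pm1$, since both it and its inverse have integer coefficients. The *cell* of $T$ is the set where all the remaining $u^T_x$ and $\sigma_{zs}$ are positive.

**Lemma 2.** *The cells are disjoint and cover all $Y$ outside finitely many hyperplanes. On the cell of $T$, we have $u=u^T$, and $R$ is the set of unused rows. If a column $(Y_{y0})_y$ is added, then $V$ increases by $\max_y(Y_{y0}-u_y)$. When the maximizer $y$ is unique, the rows in use are the old ones together with the root of $y$. No potential decreases.*

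*Proof:* An assignment $s\mapsto\mu(s)$ has value $\sum_s(p_s+u^T_{\mu(s)}-\sigma_{\mu(s)s})$. On the cell, the unique optimum is therefore $s\mapsto a_s$. An assignment that avoids $x$ loses at least $u_x^T$. Equality holds only for the assignment obtained by moving each $s\in\pi_x$ from $a_s$ to $b_s$, which uses the root of $x$ in place of $x$. Thus $u=u^T$, and $Y$ determines $T$. The optimum with a new column is $\max_y(Y_{y0}+V^{-y})$, which gives the claims about its value and its rows.

For generic $Y$, take the optimal assignment $s\mapsto a_s$ and give the arc $z\to a_s$ length $Y_{a_ss}-Y_{zs}$. By optimality, all cycles and all paths from unused rows have positive length. Then $Y$ lies in the cell of the shortest-path forest grown from the unused rows.

The last claim is Shapley's inequality $V+V^{-x,-s}\ge V^{-x}+V^{-s}$. To prove it, overlay optimal assignments for the two terms on the right, and exchange their edges along the alternating path starting at $x$. This path cannot reach $s$, so the two resulting assignments are feasible for the terms on the left. $\square$

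**Gumbel columns.** Put
$$Z(w)=\sum_xe^{-u_x/w},\qquad q_w(x)=e^{-u_x/w}/Z(w).$$
For a level $\ell$ we write $Z_\ell=Z(w_\ell)$ and $q_\ell=q_{w_\ell}$. By Lemma 2, adding a column of weight $w$ increases $V$ by
$$w(\log Z(w)+\xi),\tag{5}$$
where $\xi$ is a Gumbel variable independent of the old system.

Next, fix $u$ and consider a column with entries $p+u_z-\sigma_z$. Set $\sigma_z=0$ on a set $B$ of rows, and integrate the density of the column over $p\in\mathbb R$ and over $\sigma_z>0$ for $z\notin B$. The result is
$$\int_{\mathbb R}e^{-Z(w)e^{-p/w}}\prod_{z\in B}\frac{e^{-(p+u_z)/w}}w\,dp=\frac{(|B|-1)!}{w^{|B|-1}}\prod_{z\in B}q_w(z).\tag{6}$$

**Poisson systems.** For $1\le i\le L$ and $0\le\tau\le\kappa_i$, the *system at stage $(i,\tau)$* has independent Poisson numbers of columns of levels $1,\dots,i$, with means $\kappa_1,\dots,\kappa_{i-1},\tau$. All expectations for this system are restricted to the event $r\ge1$. Put
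$$D_\ell=\kappa_\ell/w_\ell\quad(\ell<i),\qquad D_i=\tau/w_i.$$

Record only the level of each edge of $T$. Apply (6) with $|B|=2$ to every column. The number of ways to label the edges by columns cancels the Poisson factorials. So $(T,u)$ has density
$$e^{-(\kappa_1+\dots+\kappa_{i-1}+\tau)}\prod_{\ell}\ \prod_{\{a,b\}\in T\text{ of level }\ell}D_\ell\,q_\ell(a)q_\ell(b)\tag{7}$$
with respect to Lebesgue measure in $(u_x)_{x\notin R}$. Given $u$, the forest $T$ is thus the weighted random spanning forest rooted at $R$, with conductances $D_\ell q_\ell(a)q_\ell(b)$.

### A.2 Boundary areas via a random walk

Given $u$, form a bipartite network on the rows and the levels, with conductance $D_\ell q_\ell(v)$ between row $v$ and level $\ell$. Let
$$\gamma(v)=\sum_\ell D_\ell q_\ell(v).$$
The associated walk moves from level $\ell$ to row $v$ with probability $q_\ell(v)$, and from $v$ to $\ell$ with probability $D_\ell q_\ell(v)/\gamma(v)$. It stops on reaching $R$. Observed on the rows, it is the walk for the conductances in (7), with loops allowed.

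Define two sums along the walk, counting its first and last states:

- $\mathcal H$ adds $1/w_\ell$ at each visit to a level $\ell$, and $\gamma(v)$ at each visit to a row $v$.
- $\mathcal J$ adds $w_\ell^2$ at each visit to a level $\ell$.

Let $H(u)$ and $J(u)$ be the maxima of their expectations over all starting states. Expanding the square and using the Markov property gives $\mathbb E[\mathcal H^2\mid u]\le2H^2$.

**Lemma 3.** *Add a column of weight $w_i$ to the system at stage $(i,\tau)$, and let $x_{\rm new}$ be the entering row. With areas averaged over the Poisson counts,*
$$\mathbb E\operatorname{area}(x_{\rm new})\le C\sqrt{\log m}\;\mathbb E[H\sqrt J]+m^{-2},\tag{8}$$
$$\mathbb E\sum_x\operatorname{area}(1_{x\in R})\le C\sqrt{\log m}\;\mathbb E[rH\sqrt J]+m^{-2}.\tag{9}$$

*Proof:* **Truncation.** Along almost every line parallel to a coordinate axis, an optimal assignment changes at most once. Each function in the lemma therefore changes at most twice along such a line. A unit normal $\nu$ satisfies $\sum_{x,s}|\nu_{xs}|\ge1$. Projecting along the axes shows that each function has area $O(m^4e^{-b^2/2})$ outside the cube $\max|G_{xs}|\le b$. With $b=5\sqrt{\log m}$, this accounts for the terms $m^{-2}$.

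Inside the cube,
$$h'(g)\le\frac{\Phi'(g)}{\Phi(g)(1-\Phi(g))}\le C(1+|g|)\le C\sqrt{\log m}.$$
Consider a facet on which a cell coordinate $\zeta$ vanishes. By the coarea formula, its area inside the cube is at most $C\sqrt{\log m}\,\|\nabla_W\zeta\|$ times its *mass*. Here the mass is the joint density of the coordinates at $\zeta=0$, integrated over the other coordinates.

For a path $\pi$, put $\|\pi\|^2=\sum_{s\in\pi}w(s)^2$. From (4),
$$\|\nabla_Wu_x^T\|=\sqrt2\|\pi_x\|,\qquad\|\nabla_W\sigma_{zs}\|\le\sqrt2\big(w(s)+\|\pi_{b_s}\|+\|\pi_z\|\big).\tag{10}$$

**Facets.** Call the new column $0$, and subdivide each cell according to its maximizer $y$. The new coordinates are $p_0$ and $\sigma_{z0}>0$ for $z\ne y$, defined by (4) with $b_0=y$. Given $(T,u)$, the row $y$ has law $q_i$, and $x_{\rm new}$ is its root. Let $\pi$ consist of column $0$ followed by $\pi_y$. Write $z\not\sim y$ if $z$ and $y$ lie in different trees.

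At a generic point of a facet, exactly one of the positive coordinates vanishes. Both $u$ and $p_s=\max_z(Y_{zs}-u_z)$ are continuous. So the roots of the neighboring cell have zero potential at this point, and the endpoints of its edge $s$ attain the maximum $p_s$. There are two cases.

*(a) The facet is $\sigma_{zs}=0$.* The set of roots is unchanged. Only edge $s$ can change, or $y$ if $s=0$. If $s\notin\pi$, the path from $y$ to its root survives. If $s\in\pi$ and $z$ lies in the tree of $y$, the vertex sets of the trees are unchanged and the maximizer stays in the same tree. So $x_{\rm new}$ can change only when $s\in\pi$ and $z\not\sim y$.

By (6), the density on the facet is at most $2q_{w(s)}(z)/w(s)$ times the density of $(T,u,y)$. Apart from the factor $C\sqrt{\log m}$, these facets contribute at most
$$\mathbb E\sum_{s\in\pi}\frac1{w(s)}\sum_{z\not\sim y}q_{w(s)}(z)\big(\|\pi\|+\|\pi_z\|\big).\tag{11}$$

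*(b) The facet is $u_x=0$.* The edges and $y$ are unchanged. So $x_{\rm new}$ changes only if $x$ lies in the tree of $y$ and replaces its root $x'$. Let $v$ be the vertex nearest to $y$ on the path between $x$ and $x'$. Counting the facet from its other side if necessary, we may assume $v\ne x$.

Delete the edge $\{v,z\}$ that leaves $v$ toward $x$, and let $\ell$ be its level. We obtain a forest $T^\circ$ with roots $R\cup\{x\}$, in which $v$ lies on $\pi_y$ and $z\not\sim y$. The data $(T^\circ,y,v,z,\ell)$ determine the facet up to the labeling by columns. By (7), its density, summed over labelings, is $D_\ell q_\ell(v)q_\ell(z)$ times the density of $(T^\circ,u,y)$ *in the same Poisson system*. Apart from the factor $C\sqrt{\log m}$, these facets contribute at most
$$\mathbb E\sum_{v\text{ on }\pi_y}\sum_\ell D_\ell q_\ell(v)\sum_{z\not\sim y}q_\ell(z)\big(\|\pi\|+w_\ell+\|\pi_z\|\big).\tag{12}$$

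**Wilson's algorithm.** A weighted random rooted forest can be generated by running loop-erased walks from the vertices, in any order, until they hit a root or the part already built [Wil96; LP16, Chapter 4]. Condition on $u$ and start with a walk from level $i$, whose first row is $y$. Then
$$\|\pi\|^2\le\mathcal J,\qquad\sum_{s\in\pi}\frac1{w(s)}+\sum_{v\text{ on }\pi_y}\gamma(v)\le\mathcal H.$$
For a fixed $z$, run the second walk from $z$. On the event $z\not\sim y$, the path $\pi_z$ is the loop erasure of this independent walk run all the way to $R$. Hence
$$\mathbb E\big[1_{z\not\sim y}\|\pi_z\|\ \big|\ u,\text{ first walk}\big]\le\sqrt J.$$
Also $w_\ell\le\sqrt J$. Given $u$, the sum of (11) and (12) is therefore at most
$$\mathbb E\big[\mathcal H(\sqrt{\mathcal J}+2\sqrt J)\mid u\big]\le(\sqrt2+2)H\sqrt J.$$
This proves (8).

The indicator $1_{x\in R}$ changes only across facets $u_x=0$ of cells in which $x$ is not a root. Delete the edge from $x$ to its parent $z$ and argue as in (b). The resulting bound is $C\sqrt{\log m}$ times
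$$\mathbb E\sum_{x\in R}\sum_\ell D_\ell q_\ell(x)\sum_zq_\ell(z)(w_\ell+\|\pi_z\|)\le2\,\mathbb E\Big[\sqrt J\sum_{x\in R}\gamma(x)\Big].$$
Since $\gamma(x)\le H$, this proves (9). $\square$

### A.3 Estimating the potentials

At stage $(i,\tau)$, write $a\lesssim_i b$ for $a\le C^ib$, and $a\asymp_i b$ if this holds in both directions. For $\ell\le i$, (2) gives $\rho_{\ell-1}\asymp_i\kappa_\ell\asymp_i\rho_\ell$. Both $m/\rho_L$ and $1/w_L$ are at most $(\log m)^C$.

Call the Poisson counts *typical* if each is within $m^{2/3}$ of its mean. This fails with probability at most $\exp(-cm^{1/3})$. For typical counts, $r\ge\rho_i/2$.

**Lemma 4.** *Given typical counts, with probability at least $1-m^{-1/3}$ we have $Z_\ell\asymp_i\rho_\ell$ for all $\ell\le i$.*

*Proof:* We first prove three estimates for any system with a fixed list of column weights.

**Upper estimate.** Fix a row $x$ and put $P_s=V^{-x}-V^{-x,-s}$, which does not depend on row $x$. Then $u_x=\max\{0,\max_s(Y_{xs}-P_s)\}$. For $a\ge0$,
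$$\Pr[u_x\le a\mid\text{other rows}]=\exp\Big(-\sum_se^{-(P_s+a)/w(s)}\Big).$$
Let $\Lambda_x=\sum_se^{-P_s/w(s)}$. By symmetry of the rows, $\mathbb Ee^{-\Lambda_x}=r/m$. If all weights are at least $w'$, Jensen's inequality gives
$$\Pr[u_x\le a]\le(r/m)^{\exp(-a/w')}\le\frac rm\exp\Big(\frac a{w'}\log\frac mr\Big).$$
Integrating against $e^{-a/w}\,da/w$ and summing over $x$, we obtain
$$\mathbb EZ(w)\le2r\qquad\text{if }\ w\log(m/r)\le w'/2.\tag{13}$$

**Lower estimate.** If $u_x=0$, then $V=V^{-x}$, and $V^{-s}=V^{-x,-s}$ by Lemma 2. On this event $\Lambda_x$ equals $\Lambda=\sum_se^{-(V-V^{-s})/w(s)}$. Concavity of $-a\log a$ now gives
$$r\,\mathbb E\Lambda=\sum_x\mathbb E[\Lambda_xe^{-\Lambda_x}]\le r\log(m/r).$$
By (5) and $\mathbb Ee^{-\xi}=1$, this says that
$$\sum_s\mathbb E\,\frac1{Z^{-s}(w(s))}\le\log\frac mr.\tag{14}$$

**Concentration.** Let $d=\lceil m^{3/4}\rceil<r$, and add $d$ columns of weight $w\in[w_L,1]$. Write $Z^{(j)}$ and $V^{(j)}$ for $Z(w)$ and $V$ after $j$ additions. By Lemma 2, the average $M=d^{-1}\sum_{j<d}\log Z^{(j)}$ lies between $\log Z^{(d)}$ and $\log Z^{(0)}$. By (5),
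$$M=\frac{V^{(d)}-V^{(0)}}{dw}-\frac1d\sum_{j<d}\xi_j,$$
with independent Gumbel variables $\xi_j$.

Given all columns except $s$, an optimal value has variance $w(s)^2\pi^2/6\le2$, again by (5). The Efron–Stein inequality bounds its total variance by $2m$. So $M$ has standard deviation at most $m^{-1/5}$. By Chebyshev's and Jensen's inequalities, with probability at least $1-m^{-2/5}$,
$$Z^{(d)}\le e\,\mathbb EZ^{(0)},\qquad Z^{(0)}\ge\frac1{e\,\mathbb E[1/Z^{(d)}]}.\tag{15}$$

**Conclusion.** Let $2\le\ell<i$. The system formed by the levels below $\ell$ has between $\rho_{\ell-1}/2$ and $2\rho_{\ell-1}$ unused rows. It satisfies the hypothesis of (13) with $w=w_\ell$ and $w'=w_{\ell-1}$, because $e^{2-4\ell}(3(\ell-1)^2+1)\le1/2$. Apply (15), taking the added columns to be the first $d$ of level $\ell$. Later columns only decrease $Z_\ell$, so $Z_\ell\le4e\rho_{\ell-1}$. For level 1 we have $Z_1\le m=\rho_0$.

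Next let $1\le\ell<i$, and apply (15) to the whole system with $w=w_\ell$. Apply (14) to the whole system enlarged by $d+1$ columns of this weight. That system still has at least $\rho_i/2$ unused rows, so
$$(n_\ell+d+1)\,\mathbb E[1/Z^{(d)}]\le3i^2+1.$$
Thus $Z_\ell\ge n_\ell/(e(3i^2+1))$, which gives $\rho_\ell\lesssim_i Z_\ell$.

Finally, $\rho_i/2\le r\le Z_i\le Z_{i-1}$, where we read $Z_0$ as $m$. A union bound over at most $2L$ events completes the proof. $\square$

### A.4 Estimating the walk

**Lemma 5.** *At every stage $(i,\tau)$,*
$$\mathbb E[H\sqrt J]\lesssim_i e^{5i^2/2},\qquad\mathbb E[rH\sqrt J]\lesssim_i me^{-i^2/2}.$$

*Proof:* First suppose that the counts are typical and the conclusion of Lemma 4 holds. Then $r\asymp_i\rho_i$. Also $D_\ell\asymp_i me^{-\ell^2}$ for $\ell<i$, and $D_i\lesssim_i me^{-i^2}$.

Let $N_\ell$ be the largest expected number of visits to level $\ell$ over all starting states. We claim that
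$$N_\ell\lesssim_i e^{i^2-\ell^2}.\tag{16}$$
A visit to level $i$ is followed by absorption with probability $r/Z_i$. This proves (16) for $\ell=i$.

For $\ell<i$, the maximum is attained by starting at $\ell$. It equals $D_\ell$ times the effective resistance from $\ell$ to $R$ [LP16, Chapter 2]. If $j+1<i$, send a unit flow from level $j$ to level $j+1$, routing the amount $q_{j+1}(x)$ through each row $x$. Since $q_{j+1}/q_j\le Z_j/Z_{j+1}$, its energy is
$$\sum_x\frac{q_{j+1}(x)^2}{D_jq_j(x)}+\frac1{D_{j+1}}\le\frac{Z_j}{Z_{j+1}D_j}+\frac1{D_{j+1}}\lesssim_i\frac{e^{i^2}}m.$$
The direct edges from level $i-1$ to $R$ have combined resistance $Z_{i-1}/(rD_{i-1})\lesssim_i e^{i^2}/m$. Thomson's principle and the triangle inequality for effective resistance, with $R$ contracted to one vertex, now give (16).

It follows that
$$J\le\sum_\ell w_\ell^2N_\ell\lesssim_i e^{i^2}.$$
Since $q_\ell\le1/Z_\ell$, we also have
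$$\gamma(v)\le\sum_\ell\frac{D_\ell}{Z_\ell}\lesssim_i e^{2i^2},\qquad\sum_vq_j(v)\gamma(v)\le\sum_\ell\frac{D_\ell}{\max\{Z_\ell,Z_j\}}\lesssim_i e^{2j^2}.$$
Charge each visit to a row, other than a starting row, to the level visited just before it. Then
$$H\lesssim_i e^{2i^2}+\sum_{j\le i}N_je^{2j^2}\lesssim_i e^{2i^2}.$$
Both bounds of the lemma therefore hold on the event under consideration.

For arbitrary $u$, a visit to any level is followed by absorption with probability at least $r/m$, and $\gamma(v)\le m/(rw_L)$. Hence
$$H\sqrt J\le3(m/r)^{5/2}/w_L.$$
This is at most $(\log m)^C$ for typical counts, and at most $m^3$ always. By Lemma 4, the excluded events contribute $O(m^{-1/4})$ to the first expectation and $O(m^{3/4})$ to the second. Both amounts are absorbed, because $e^{L^2}\le(\log m)^C$. $\square$

### A.5 Combining the two phases

**Proof of Theorem 5.1:** We have
$$\Pr[n_i>j]=\int_0^{\kappa_i}\Pr[\operatorname{Poisson}(\tau)=j]\,d\tau.$$
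So summing over the columns of level $i$ amounts to integrating over the stages $(i,\tau)$. By (8) and Lemma 5,
$$\mathbb E\sum_{s\le K}\operatorname{area}(x_s)\le1+\sqrt{\log m}\sum_{i\ge1}C^i\,me^{-3i^2}e^{5i^2/2}\le C'm\sqrt{\log m}.$$
By (3), the first phase contributes $O(m\sqrt{t\log m})$ expected disagreements.

For the second phase, let $R_s$ and $R_s'$ be the sets of rows remaining before step $s$ in the runs on $G$ and $G^t$. Put $\Delta_s=|R_s\setminus R_s'|$ and $r=m-K$. Our choice of $L$ gives $C^Le^{-L^2/2}=O(1/\log m)$. Applying (3), (9) and Lemma 5 at stage $(L,\kappa_L)$, and using $r\le2\rho_L$ for typical counts, we get
$$\mathbb E\Delta_{K+1}\le\frac{Cm\sqrt{t\log m}}{\log m},\qquad\mathbb Er\le\frac{Cm}{\log m}.\tag{17}$$
These bounds also hold for bounded $m$, where $K=0$ and $\Delta_1=0$.

Consider the index of the largest of $N$ independent standard Gaussians $g_y$. By integration by parts, the region where $y$ wins has boundary area $\sqrt2\,\mathbb E[g_y1_{y\text{ wins}}]$. The index therefore has area $\mathbb E[\max_yg_y]/\sqrt2\le\sqrt{\log N}$. By (3), the best row of a fixed set differs between column $s$ of $G$ and of $G^t$ with probability at most $\delta=2\sqrt{t\log m}$.

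Column $s$ is independent of $R_s$ and $R_s'$. Suppose first that both runs used column $s$ of $G$. Their choices would differ only if the best row of $R_s\cup R_s'$ lay in the symmetric difference. This has probability at most $2\Delta_s/(m-s+1)$. Moreover, $\Delta$ would not increase: either the runs remove the same row, or one of them removes a row that the other lacks.

Using the column of $G^t$ in the second run alters its choice with probability at most $\delta$, and then alters $\Delta$ by at most one. Given $K$, we conclude that $\mathbb E\Delta_s\le\mathbb E\Delta_{K+1}+r\delta$ for all $s>K$. The expected number of disagreements in the second phase is thus at most
$$\delta\,\mathbb Er+2(1+\log m)\big(\mathbb E\Delta_{K+1}+\delta\,\mathbb Er\big).$$
By (17), this is $O(m\sqrt{t\log m})$. Adding the two phases and dividing by $m$ proves the theorem. $\square$
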